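# Downlink Leakage in Federated Least Squares with Weight Compression: A Sharp Threshold for Fixed Random Masks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weight compression defends federated learning (FL) by having each client upload a fixed subset of its gradient coordinates with Gaussian noise added. We prove a limit of this defense for full-batch, unclipped least-squares training, against an eavesdropper who follows the downlink for many rounds and never hears the uplink. Let each client hold $r$ records, let $K$ be the total number of records, and let $M$ be the model dimension. Suppose the mask bits are drawn once, independently, with probabilities in $[\beta,1-\beta]$. If $M-K$ exceeds a constant times $r\beta^{-1}\log M$, then with high probability, for almost all data and every positive noise level, the distribution of the broadcast models determines every client's mask and entire loss function, up to the numbering of the clients. For $r=1$, it determines each record up to sign, including the withheld coordinates. If $r\le M\le K-r$, this fails for all masks and almost all data. For sufficiently different masks and smaller $K$, we also give polynomial-time attacks. For Gaussian features, known well-separated masks and stationary contractive training, we bound the required number of rounds independently of the noise level.

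**Keywords:** federated learning (FL); weight compression; secure aggregation; identifiability

## 1 Introduction

In FL, clients train a common model by exchanging gradients instead of data. Gradients can nevertheless be inverted [2], and wireless links make them easy to overhear. DING et al. [1] therefore proposed weight compression. Each client applies a binary mask, chosen according to its location and channel, and then adds Gaussian noise. Leakage is measured by the number of uploaded coordinates divided by the sample size and the noise variance.

One could try to strengthen this defense by adding more noise, uploading fewer coordinates, keeping the masks secret, or protecting the uplink with secure aggregation [3]. We show that all four measures together can fail to hide any client's loss. Unequal masks make the Jacobian of the aggregate gradient asymmetric, and the asymmetry separates the clients. The noise moves the model in every direction, so the whole Jacobian can be read from the downlink.

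Three lines of earlier work are relevant.

1) Attacks on aggregation: LAM et al. [4] and SO et al. [5] separate clients by using changes in participation between rounds. The remedy in Ref. [5] is to make batches of clients always participate together. Other attacks use a malicious server [6] or a decentralized topology [7]. XU and NEGLIA [8] learn one client's affine update in least-squares FL from many rounds, but they observe that client's uplink. CHARLES and RUSH [9] showed that federated updates need not form a gradient field, and studied the consequences for convergence.

2) Protection of sparse updates: A coordinate uploaded by a single client is visible in the sum. ERGÜN et al. [10] accordingly measure privacy by the number of honest contributors to each coordinate, and SUIMON et al. [11] enforce a lower bound on this number. These guarantees concern one aggregation.

3) Demixing and completion: Refs. [12–13] separate superimposed structured signals under random rotations or random linear measurements. Mixture matrix completion [14] observes each entry from one of several low-rank matrices. In our problem the measurements are unknown row selections, and the selected rows are summed. We borrow two ideas from matrix completion: testing local uniqueness through a differential [15], and removing a finite ambiguity with additional generic columns [16].

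To our knowledge, it has not been shown before that fixed masks let a passive observer of the aggregate separate clients who all participate in every round. For full-batch, unclipped least squares with equal sample sizes, our contributions are these:

- For secret random masks, we locate the identifiability threshold at $K=M$, within a window of width $O(r\beta^{-1}\log M)$. The result applies even when nearly all clients contribute to every coordinate.
- For deterministic masks satisfying explicit separation conditions, we give polynomial-time attacks with known and with secret masks. Under further assumptions we bound the number of rounds needed.
- We give cases in which either masking or noise alone hides information that their combination reveals.

Section 2 sets up the problem, and Section 3 proves the threshold. Section 4 presents the attacks, Section 5 gives examples, and Section 6 concludes.

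## 2 System Model and Problem Formulation

### 2.1 Federated Learning Model

There are $N\ge2$ clients. Client $i$ holds $r$ records, with features $X_i\in\mathbb R^{r\times M}$ and labels $y_i\in\mathbb R^r$. Its loss is

$$F_i(w)=\tfrac12\|X_iw-y_i\|^2+\tfrac\lambda2\|w\|^2,\qquad\lambda\ge0.\tag{1}$$

Put $K=Nr$ and $H_i=X_i^TX_i$. Stack the data as $X\in\mathbb R^{K\times M}$ and $y\in\mathbb R^K$, and let $x_m\in\mathbb R^K$ be the $m$-th column of $X$. The indices $i,i'$ denote clients, $k,l$ denote records, and $m$ denotes a coordinate. Matrix norms are spectral norms, and $^+$ is the pseudoinverse.

### 2.2 Threat Model

The eavesdropper observes the broadcast models $w^0,w^1,\dots$ and knows $N$, $r$, $\lambda$ and the learning rate $\eta>0$. It observes no uploads and, unless stated otherwise, does not know the masks. Every client has at least this view, as does a server using secure aggregation.

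The eavesdropper of Ref. [1] is different: it hears both links, but for one round only. Our results concern how far the protection can be extended beyond that round.

### 2.3 Defense Method

Client $i$ has mask bits $u_{im}\in\{0,1\}$, collected in an array $U$. Let $S_i$ be its set of uploaded coordinates, $D_i=\operatorname{diag}(u_{i1},\dots,u_{iM})$, and $\bar D_i=I-D_i$. As in the analysis of Ref. [1], masks are fixed and full gradients are used without clipping. Absorbing the averaging constants into $\eta$ and $\sigma$, the update is

$$w^{j+1}=w^j-\eta\sum_{i=1}^N\left(D_i\nabla F_i(w^j)+n_i^j\right),\tag{2}$$

where the $n_i^j\sim\mathcal N(0,\sigma^2I)$ are independent.

For a record $k$, write $u_{km}$ for the mask bit of its owner. Let $\Delta_m=\operatorname{diag}(u_{km})_{k\le K}$, and let $B$ be the $K\times M$ matrix with columns $\Delta_mx_m$. Then Eq. (2) becomes

$$w^{j+1}=w^j-\eta(Gw^j-h)+\xi^j,\qquad\xi^j\sim\mathcal N(0,N\eta^2\sigma^2I),\tag{3}$$

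where

$$G=\lambda\Lambda+J,\qquad\Lambda=\sum_iD_i,\qquad J=\sum_iD_iH_i=B^TX,\qquad h=B^Ty.\tag{4}$$

### 2.4 Problem Formulation

The distribution of the broadcasts depends on the data and masks only through $(G,h)$. Conversely, it determines $(G,h)$ for every $\sigma>0$, because $w^1$ has a positive density and $\mathbb E[w^2\mid w^1]=w^1-\eta(Gw^1-h)$. If $I-\eta G$ has spectral radius below one, the limiting sample mean and covariances of a single run also determine $(G,h)$.

We call $(U,X,y)$ **exposed** if every $(U',X',y')$ of the same dimensions that gives the same $(G,h)$ satisfies, after renumbering its clients,

$$U'=U,\qquad X_i'=O_iX_i,\qquad y_i'=O_iy_i\tag{5}$$

for some orthogonal $r\times r$ matrices $O_i$.

These rotations do not change $F_i$. Exposure therefore reveals as much as unlimited access to each client's unmasked, noiseless gradient. For $r=1$, the rotation is just a sign.

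## 3 Analysis of the Leakage Threshold

We use two assumptions.

- A1: The bits $u_{im}$ are independent, with $\Pr(u_{im}=1)=\alpha_i\in[\beta,1-\beta]$ for some $0<\beta\le1/2$.
- A2: $M\ge K+10rn$, where $n=\lceil16\beta^{-1}\ln M\rceil$.

**Theorem 1:**

(a) Under A1 and A2, with probability at least $1-1/M$ over the masks, $(U,X,y)$ is exposed for Lebesgue-almost every $X$ and every $y$.

(b) Let $r\le M\le K-r$. For every $U$ and almost every $(X,y)$, infinitely many tuples of client losses give the same $(G,h)$ with the same masks.

Below, "generic" means outside a set of measure zero. We repeatedly use the fact that a matrix with polynomial entries attains its maximum rank generically. A generic lower bound on rank can thus be verified at a single point, and different bounds can be verified at different points.

**Proof of (a).**

*Step 1: Matchings in the masks.* Add fewer than $n$ fictitious clients, with independent fair mask bits, so that the clients split into groups of exactly $n$. By A2, we can fix the following disjoint sets of coordinates:

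- a set $C_I$ of size $rn$ for each group $I$;
- a set $C_0$ of size $8rn$;
- a set $C_*$ of size $n$.

Consider an $n\times n$ bipartite graph whose edges appear independently, each with probability at least $\beta$. By Hall's theorem, it has no perfect matching with probability at most

$$\sum_{s+t=n+1}\binom ns\binom nte^{-\beta st}\le2\sum_{s\ge1}\left(n^2e^{-\beta n/2}\right)^s\le M^{-6},\tag{6}$$

where we used $n\le M/10$. To match the $rn$ records of a group to $rn$ coordinates, split the coordinates into $r$ parts and match the $a$-th records of the clients to the $a$-th part. This fails with probability at most $rM^{-6}\le M^{-5}$.

We claim that the following properties hold together with probability at least $1-1/M$.

- (E1) For each group $I$, there is a bijection $k\mapsto m(k)$ from its records to $C_I$ with $u_{k,m(k)}=1$. There is also an injection into $C_0$ with this property.
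- (E2) For each record $k$ and each group $I'$ not containing it, there is a bijection $l\mapsto m$ from the records of $I'$ to $C_{I'}$ with $u_{lm}\ne u_{km}u_{l,m(k)}$.
- (E3) For each record $k$, there is a set $V_k\subset C_0$ of size $2rn$ on which $u_{km}$ has a constant value $v$. Each record $l$ in the same group but with another owner can be given $m_0(l),m_1(l)\in V_k$ with $u_{l,m_0(l)}=0$ and $u_{l,m_1(l)}=1$. For fixed $k$, all these coordinates are distinct.
- (E4) The masks of the actual clients, restricted to $C_*$, are nonzero and pairwise distinct.

The matching bound applies directly to (E1). Choose $m(k)$ using only the bits of group $I$ on $C_I$. For (E2), condition on all bits except those of group $I'$ on $C_{I'}$. The products $u_{km}u_{l,m(k)}$ are then fixed, and the matching bound applies again.

For (E3), take $v$ to be a most likely value of $u_{km}$. By Chernoff's bound, $V_k$ exists except with probability $e^{-rn/2}$. Condition on the mask of the owner of $k$, and apply the matching bound to each half of $V_k$. Finally, (E4) fails with probability at most $N^2e^{-\beta n}$.

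There are at most $M^3$ failure events, each of probability at most $M^{-5}$, which proves the claim. Fix masks satisfying (E1)–(E4). A hat will denote restriction to the $M-n$ coordinates outside $C_*$.

*Step 2: Every alternative explanation has the same $J$.* Setting $x_{m(k)}=e_k$ shows that $\hat B$ and $\hat X$ generically have rank $K$. Hence $J$ has rank $K$ and the same row space as $X$.

Let $E$ be a diagonal matrix with some $E_{mm}\ne0$. By (E1), the records can be matched to uploaded coordinates other than $m$, moving one group to $C_0$ if necessary. Set the column matched to record $k$ equal to $te_k$, and set all other columns to zero. Then $J$ is diagonal with $K$ entries equal to $t^2$, and $J+E$ has rank greater than $K$ for large $t$. It therefore has rank greater than $K$ generically.

An alternative $(U',X',y')$ has $J'=J+\lambda(\Lambda-\Lambda')$ of rank at most $K$. There are only finitely many possible $\Lambda'$, so for generic $X$ we must have $J'=J$.

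Comparing row spaces now gives $X'=QX$ with $Q$ invertible. Comparing the $m$-th rows of $J$ and $J'$ gives

$$(Q^T\Delta_m'Q-\Delta_m)x_m=0\qquad\text{for every }m.\tag{7}$$

*Step 3: Infinitesimal uniqueness.* We show that, generically, the kernel of the differential of $\hat X\mapsto\hat J$ consists exactly of the variations $\dot X_i=A_i\hat X_i$ with $A_i$ skew-symmetric. It suffices to prove this with the fictitious clients included, because a variation of the actual data extends by zero. We omit the hats within this step.

Suppose that $\dot B^TX+B^T\dot X=0$. By (E1), $B^T$ is generically injective, so $\dot X$ vanishes on $\ker X$. Thus $\dot X=AX$ for a square matrix $A$. Since $X$ has full row rank, the equation becomes $(\Delta_mA+A^T\Delta_m)x_m=0$, that is,

$$\sum_l(u_{km}A_{kl}+u_{lm}A_{lk})x_{lm}=0\qquad\text{for all }k\text{ and all }m\notin C_*.\tag{8}$$

Skew-symmetric matrices that are block diagonal by client always solve Eq. (8). It is enough to find one $X$ for which there are no other solutions.

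We look in the linear space of matrices $X$ whose columns in $C_I$ are supported on the records of $I$, for every group $I$. We show that each of the following subsystems has full column rank at some point of this space. They then all have full column rank at a generic point of it.

*(i) Different groups.* For $I\ne I'$, take the equations indexed by the records of $I$ and coordinates in $C_{I'}$, together with those indexed by the records of $I'$ and coordinates in $C_I$. They involve only $A_{kl}$ and $A_{lk}$ with $k$ in $I$ and $l$ in $I'$.

Set $x_{m(k)}=e_k$ for $k$ in $I$. The second family gives $A_{kl}=-u_{l,m(k)}A_{lk}$. For each $k$, the first family becomes

$$\sum_{l\in I'}\left(u_{lm}-u_{km}u_{l,m(k)}\right)x_{lm}A_{lk}=0,\qquad m\in C_{I'}.\tag{9}$$

This system is square. Different permutations contribute different monomials in the $x_{lm}$ to its determinant, and by (E2) one of them has a nonzero coefficient. We can therefore choose the $x_{lm}$ so that the determinants are nonzero for all $k$. All entries of $A$ between different groups then vanish.

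*(ii) Different clients in one group.* Delete the entries shown to vanish in (i). Fix $k$ in a group $I$, and take the equations

$$\sum_{l\in I}(vA_{kl}+u_{lm}A_{lk})x_{lm}=0,\qquad m\in V_k.\tag{10}$$

If $v=0$, the unknowns that occur are the $A_{lk}$ for which $l$ has another owner. Setting $x_{m_1(l)}=e_l$ gives full column rank.

If $v=1$, the unknowns are $A_{kl}$ and $A_{lk}$ for those $l$, together with the $r$ sums $A_{kl}+A_{lk}$ for which $l$ has the same owner as $k$. Set $x_{m_0(l)}=x_{m_1(l)}=e_l$ for the former records. Assign the vectors $e_l$ of the latter records to $r$ of the $2r$ unused coordinates of $V_k$. The system again has full column rank.

In both cases, $A_{lk}=0$ whenever the owners differ. Hence $A$ is block diagonal by client.

*(iii) One client.* What remains of Eq. (8) says that $A_i+A_i^T$ annihilates each uploaded column of $X_i$. Setting $x_{m(l)}=e_l$ for the records of client $i$ gives full column rank in the unknown $A_i+A_i^T$. Thus $A_i$ is skew-symmetric.

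Returning to the actual clients, the differential of $\hat X\mapsto\hat J$ has generic rank

$$d=K(M-n)-N\binom r2.\tag{11}$$

*Step 4: Only finitely many alternatives remain.* Let $\mathcal V$ be the set of $N$-tuples of positive semidefinite matrices of order $M-n$ and rank at most $r$. It is a semialgebraic set of dimension $d$. For each mask array $U'$, define

$$\Phi_{U'}(Z_1,\dots,Z_N)=\sum_i\hat D_i'Z_i\qquad\text{on }\mathcal V.$$

For a polynomial map on a $d$-dimensional semialgebraic set, the values with infinite fibers form a semialgebraic set of dimension less than $d$. This follows from Hardt's triviality theorem [17, Theorem 9.3.2]. Take the union of these sets over the finitely many $U'$.

By Step 3, the map $\hat X\mapsto\hat J$ sends every nonempty open set to a set containing a $d$-dimensional manifold. The preimage of that union is therefore semialgebraic with empty interior, and so has measure zero. For generic $\hat X$, every fiber $\Phi_{U'}^{-1}(\hat J)$ is finite.

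Let $Q_i$ consist of the $r$ rows of $Q$ belonging to client $i$. The tuple $(\hat X^TQ_i^TQ_i\hat X)_i$ lies in one of these fibers, and $\hat X$ has rank $K$. Consequently, the matrices

$$Q^T\Delta_m'Q-\Delta_m=\sum_iu_{im}'Q_i^TQ_i-\Delta_m\tag{12}$$

belong to a finite set that depends only on $\hat X$ and $U$.

*Step 5: The remaining coordinates force uniqueness.* For fixed generic $\hat X$, almost every choice of the columns $x_m$, $m\in C_*$, avoids the kernels of all nonzero matrices in that finite set. By Fubini's theorem and Eq. (7), for generic $X$ every alternative satisfies

$$Q^T\Delta_m'Q=\Delta_m,\qquad m\in C_*.\tag{13}$$

Put $\Sigma=\sum_{m\in C_*}\Delta_m$, and define $\Sigma'$ likewise. By (E4), $\Sigma$ is invertible. Since $Q^T\Sigma'Q=\Sigma$, the matrix $\Sigma'$ is invertible too, and

$$\Sigma^{-1}\Delta_m=Q^{-1}(\Sigma'^{-1}\Delta_m')Q,\qquad m\in C_*.\tag{14}$$

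Distinct nonzero binary vectors are never proportional. By (E4), the joint eigenspaces of the matrices $\Sigma^{-1}\Delta_m$ are therefore exactly the $N$ client blocks of $\mathbb R^K$. The matrix $Q$ maps them onto the joint eigenspaces of the matrices $\Sigma'^{-1}\Delta_m'$. Each of these is a sum of client blocks and has dimension $r$, so it is a single block.

After renumbering, $Q=\operatorname{diag}(O_1,\dots,O_N)$. Eq. (13), at a coordinate with $u_{im}=1$, gives $O_i^TO_i=I$. Eq. (7) now reads $(\Delta_m'-\Delta_m)x_m=0$. No entry of a generic $X$ vanishes, so $U'=U$. Finally, $B^Ty=h=B^TQ^Ty'$ gives $y'=Qy$. This is Eq. (5). ∎

**Proof of (b).** The polynomial map $(X,y)\mapsto(G,h)$ goes from dimension $K(M+1)$ to dimension $M(M+1)$. Its rank is locally constant at almost every point. At such a point, its fiber is locally a manifold of dimension at least $t(M+1)$, where $t=K-M\ge r$.

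When all $X_i$ have rank $r$, the data giving a fixed tuple of losses form one orbit of the rotations in Eq. (5). This orbit has dimension

$$N\binom r2=\frac{(M+t)(r-1)}2<tM,$$

because $r\le t$ and $r\le M$. Finitely many such orbits cannot cover the fiber. ∎

For fixed $\beta$ and $r=o(M/\log M)$, the threshold is thus $K=(1+o(1))M$. If $K\le M/2$, then A2 allows $\beta$ of order $r\log M/M$. Exposure can therefore occur when each client uploads only $O(r\log M)$ coordinates on average, and also when each withholds only that many.

The theorem does not involve $\sigma$. It continues to hold when the noise is raised to meet any positive leakage budget $DP_0$ in Ref. [1].

## 4 Reconstruction of Client Losses

We now turn to efficient attacks on deterministic masks. Theorems 2 and 3 take $(G,h)$ as exact input, and Theorem 4 uses finitely many broadcasts. A subscript $-i$ means that the rows of client $i$ are deleted.

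### 4.1 Known Masks

**Theorem 2:** Suppose that, for each $i$, we have $|S_i|\ge r$, and the records of the other clients can be assigned distinct coordinates that their owners upload and client $i$ withholds. For almost every $X$ and every $y$, all $H_i$ and $X_i^Ty_i$ can be computed from $(G,h,U)$ with polynomially many arithmetic operations.

**Proof.** Compute $J=G-\lambda\Lambda$. By hypothesis, $D_iX_i^T$ and $\bar D_iB_{-i}^T$ are generically injective. Hence $B^T$ is injective, $K\le M$, and $X$ generically has rank $K$.

Writing $\mathcal L_i=\operatorname{col}(D_iX_i^T)$, we obtain

$$\operatorname{col}J=\bigoplus_i\mathcal L_i,\qquad\mathcal L_i=\operatorname{col}J\cap\ker\bar D_i.\tag{15}$$

The second identity computes each $\mathcal L_i$. Decomposing $h$ and the columns of $J$ along the direct sum gives $D_iX_i^Ty_i$ and $D_iH_i$. Since $X_iD_i$ has full row rank, the Nyström identity

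$$H_iD_i(D_iH_iD_i)^+D_iX_i^T=X_i^T\tag{16}$$

holds. Multiplying it on the right by $X_i$ and by $y_i$ expresses $H_i$ and $X_i^Ty_i$ in known quantities. ∎

For independent mask bits of common rate $\alpha\in(0,1)$, with $\alpha$, $r$ and $\varepsilon>0$ fixed, the hypothesis holds with probability tending to one when $K\le(1-\alpha-\varepsilon)M$. Indeed, with that probability each client uploads at least $r$ coordinates and withholds at least $K+rn$, and Eq. (6) supplies the assignments. Under strong compression, this attack therefore comes close to the threshold.

### 4.2 Secret Masks

The next attack linearizes quadratic equations, in the spirit of the FOOBI algorithm [18].

**Theorem 3:** Suppose that, for every pair of clients, each of the mask patterns $(1,0)$, $(0,1)$ and $(1,1)$ occurs on at least $2K^2$ coordinates. For almost every $X$ and every $y$, a randomized algorithm almost surely computes the masks and all $H_i$ and $X_i^Ty_i$ from $(G,h)$, up to client numbering. It uses polynomially many arithmetic operations and one eigendecomposition.

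**Proof.** The off-diagonal entries of $J$ are those of $G$. To find $J_{mm}$, take any set $P'$ of $K$ coordinates other than $m$, and let $P$ contain all remaining coordinates except $m$. Each client uploads at least $K$ coordinates of $P$. The column submatrices $B_P$ and $X_{P'}$ therefore generically have rank $K$, and

$$J_{mm}=J_{mP'}(J_{PP'})^+J_{Pm}.$$

Compute any factorization $J=L^TR$ with $L,R\in\mathbb R^{K\times M}$, and denote their columns by $\ell_m$ and $\rho_m$. There is an invertible $Q$ with $X=QR$ and $L=Q^TB$. Solve the linear system

$$\ell_m^TZ\rho_m=\ell_m^TW\ell_m,\qquad m=1,\dots,M,\tag{17}$$

for a matrix $Z$ and a symmetric matrix $W$. With $\tilde Z=QZQ^{-1}$ and $\tilde W=QWQ^T$, it reads

$$x_m^T\Delta_m\tilde Zx_m=x_m^T\Delta_m\tilde W\Delta_mx_m.\tag{18}$$

Every $\tilde Z$ that is block diagonal by client solves this system, with $\tilde W=(\tilde Z+\tilde Z^T)/2$. To see that generically there are no other solutions, specialize distinct columns as follows.

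- For each $k$, put $e_k$ in a coordinate uploaded by its owner. This gives $\tilde Z_{kk}=\tilde W_{kk}$.
- For $k\ne l$ with the same owner, put $e_k+e_l$ in an uploaded coordinate. This gives $\tilde Z_{kl}+\tilde Z_{lk}=2\tilde W_{kl}$.
- For $k,l$ with different owners, put $e_k+e_l$ in one coordinate of each of the three patterns. This gives $\tilde Z_{kl}=\tilde Z_{lk}=\tilde W_{kl}=0$.

At most $K+3\binom K2\le2K^2$ columns are needed, so they can be chosen greedily.

The matrices $Z$ solving Eq. (17) thus form a conjugate of the algebra of block-diagonal matrices. Its center, found by another linear system, consists of the matrices $Q^{-1}\operatorname{diag}(c_1I_r,\dots,c_NI_r)Q$. A Gaussian random element of the center almost surely has distinct $c_i$.

The spectral projectors $E_i$ of this element satisfy $L^TE_iR=D_iH_i$. The nonzero rows of this matrix give $S_i$, and its column space is $\mathcal L_i$. We finish as in Theorem 2. ∎

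### 4.3 Number of Rounds

We now make the following assumptions.

- A3: The masks are known, and $|S_i\setminus S_{i'}|\ge\delta M$ for all $i\ne i'$, where $\delta>0$.
- A4: The entries of $X$ are independent $\mathcal N(0,1/M)$ variables.

**Theorem 4:** There are $c,C>0$, depending only on $\delta$, with the following property. Assume A3, A4, $M\ge C$ and $K\le cM$. With probability at least $1-e^{-cM}$ over $X$, the statement below holds for all $y$, $\lambda\ge0$, $\eta,\sigma>0$ and $\gamma,\varepsilon\in(0,1)$.

If $\|I-\eta G\|\le1-\gamma$ and training is in its stationary regime, then $T+1$ consecutive broadcasts, with

$$T\ge\frac{CM}{\gamma^4}\left(1+\frac1{\eta^2\varepsilon^2}\right),\tag{19}$$

suffice to estimate all $H_i$ within $\varepsilon$, with probability at least $1-e^{-M}$. The estimator uses sample covariances and $O(N)$ matrix products and singular value decompositions.

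**Proof.** We first bound singular values. Each of $X^T$, $B^T$, $D_iX^T$ and $\bar D_iB_{-i}^T$ has independent entries that are either zero or $\mathcal N(0,1/M)$, with at least $\delta M$ of the latter in every column. For such a matrix $Y$ and a unit vector $a$,

$$\|Ya\|^2=\sum_mv_mg_m^2,\qquad0\le v_m\le1/M,\qquad\delta\le\sum_mv_m\le1,$$

where the $g_m$ are independent standard Gaussians.

Bernstein's inequality and a $1/4$-net [19] give $\|Y^TY-\mathbb EY^TY\|\le\delta/2$, except with probability $2\cdot9^Ke^{-c_0\delta^2M}$ for an absolute $c_0>0$. With the stated probability, all these matrices therefore have their singular values in $[\sqrt{\delta/2},\sqrt{3/2}]$.

On this event, we claim that

$$\Pi_i=I-(\bar D_iJ)^+\bar D_iJ,\qquad Y_i=(D_iJ^+J)^+J\Pi_i,\qquad H_i=Y_i(\Pi_iY_i)^+Y_i^T,\tag{20}$$

where the first two equations are definitions. Since $\bar D_iJ=\bar D_iB_{-i}^TX_{-i}$, the matrix $\Pi_i$ projects onto $\ker X_{-i}$. Hence $J\Pi_i=D_iH_i\Pi_i$. The matrix $J^+J$ projects onto the row space of $X$, on which $D_i$ is injective, so $Y_i=H_i\Pi_i$. The last equation follows because $X_i\Pi_i$ has full row rank. In fact, $\|\Pi_iX_i^Ta\|$ is the distance from $X_i^Ta$ to the row space of $X_{-i}$, which is at least $\sqrt{\delta/2}\,\|a\|$.

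The four matrices inverted in Eq. (20) have known ranks $K-r$, $K$, $K$ and $r$. Their nonzero singular values are at least $\delta/2$. Given an estimate $\tilde J$, evaluate Eq. (20) with each matrix truncated to its known rank before inversion. Truncation at most doubles the error. For matrices of equal rank, Wedin's inequality [20] gives

$$\|\tilde Y^+-Y^+\|\le2\|\tilde Y^+\|\|Y^+\|\|\tilde Y-Y\|.$$

The output error is therefore at most $C_1\|\tilde J-J\|$ whenever $\|\tilde J-J\|\le c_1$, with constants depending only on $\delta$.

It remains to estimate $J$. Put $A=I-\eta G$, $s^2=N\eta^2\sigma^2$, and

$$z^j=w^j-\mathbb Ew^j=\sum_{t\ge0}A^t\xi^{j-1-t}.$$

The covariances at lags zero and one satisfy $\Gamma_0\succeq s^2I$ and $\Gamma_1=A\Gamma_0$. The stacked vector $(z^0,\dots,z^T)$ has covariance at most $s^2\gamma^{-2}I$.

For unit vectors $a,b$ and $e\in\{0,1\}$, the average $T^{-1}\sum_{j<T}(a^Tz^{j+e})(b^Tz^j)$ is thus a quadratic form in standard Gaussians, with rank at most $2T$ and norm at most $s^2/(\gamma^2T)$. Diagonalizing the form and applying Bernstein's inequality over a net bounds both covariance errors by $C_2s^2\gamma^{-2}\sqrt{M/T}$. Centering at the sample means adds at most $C_2s^2\gamma^{-2}M/T$. For a suitable absolute $C_2$, these bounds hold with probability at least $1-e^{-M}$.

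By Eq. (19), the sample covariance then satisfies $\tilde\Gamma_0\succeq s^2I/2$. Consequently, $\tilde A=\tilde\Gamma_1\tilde\Gamma_0^{-1}$ satisfies

$$\|\tilde A-A\|\le C_3\gamma^{-2}\sqrt{M/T}.$$

The factor $s^2$ has canceled. Taking $\tilde J=(I-\tilde A)/\eta-\lambda\Lambda$ proves the result. ∎

On the event in the proof, $\|J\|\le3/2$. The contraction hypothesis therefore holds, for example, if every coordinate is uploaded, $\lambda\ge3$ and $\eta=1/(\lambda\|\Lambda\|)$. One may then take $\gamma=\min_m\Lambda_{mm}/(2\max_m\Lambda_{mm})$.

## 5 Examples and Analysis

1) *Noise without unequal masks.* If all masks equal $D$, then $J=DX^TX$ and $h=DX^Ty$. These are unchanged when $(X,y)$ is multiplied on the left by any orthogonal $K\times K$ matrix. The downlink cannot distinguish the true records from rotations that mix all clients, however long it is observed.

2) *Masks without noise.* Let $\sigma=0$ and $w^0=0$. Suppose that $\lambda=0$, or that every coordinate has the same number of contributors. Then all iterates lie in $\operatorname{col}B^T$. Add to a record of client $i$ any vector $z$ with $D_iz=0$ and $Bz=0$. This changes neither $B$ nor any prediction along the trajectory, so all uploads and broadcasts stay the same. Such vectors form a space of dimension at least $M-|S_i|-K$. In the setting of Theorem 1(a), any positive noise removes this ambiguity.

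3) *Many contributors per coordinate.* Let $r=1$, and suppose that the only withheld entry is coordinate $m$ of one client, whose feature vector is $a$. Then

$$J^T-J=a_m(e_ma^T-ae_m^T).$$

If $a_m\ne0$, row $m$ displays all other features of this client up to a common factor. Yet every coordinate has at least $N-1$ contributors. Contributor counts, as used in Refs. [10–11], therefore do not by themselves limit leakage over many rounds with fixed masks.

## 6 Conclusions

For full-batch, unclipped least squares with equal sample sizes, fixed random masks and Gaussian noise let the downlink determine every client's loss, for generic data, until the number of records nearly reaches the model dimension. More noise, secret masks and a protected uplink do not change this threshold. A mask shared by all clients prevents this separation.

Above the threshold we prove only that the losses are not unique, which is not a privacy guarantee. We do not know a polynomial-time attack for the whole range of Theorem 1(a). Clipping, mini-batches and masks redrawn in each round are outside our analysis.
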